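\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\vv}[1]{|#1\rangle\!\rangle}
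\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Span}{Span}
\allowdisplaybreaks

\title{Full linearity near the no-cloning limit\\ in approximate quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact quantum code that corrects errors on any $t$ qudits also corrects their linear combinations. For an approximate code this is an additional requirement: one recovery map must serve every channel whose Kraus operators lie in the span of the errors of weight at most $t$. The best codes previously known to meet it are Haar-random codes. They attain the quantum Hamming bound, have been conjectured to be optimal, and need local dimension $q=e^{\Omega(1/\delta)}$ when $t$ is a $(1-\delta)/2$ fraction of the length $n$.

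We determine the optimal asymptotic rate for the whole span, for every $q$ and $\delta$, up to a constant factor in its gap to the Singleton bound. If the encoder may toss private coins, none of which are shared with the decoder, this rate is the positive part of $\delta\ln q-\Theta(h(\delta))$, where $h$ is the binary entropy. Thus full linearity is compatible with $q=\mathrm{poly}(1/\delta)$. For $q\ge e^{8/\delta}$ no coins are needed, and subspace codes exceed the Hamming bound by a factor $2^{(1-o(1))n}$ as $\delta\to0$. The proof combines an inner code that locates coherent errors with an argument that uses trace preservation to limit the interference between errors of different supports. The results are existential, and no efficient decoder is given.
\end{abstract}

\section{Introduction}

Linearity is what makes the distance of an exact quantum code meaningful. By the Knill--Laflamme conditions \cite{KL}, a recovery map for the Pauli errors of weight at most $t$ reverses every channel built from their linear combinations. The noise need not select $t$ qudits. It may act on exponentially many sets of qudits in superposition, and these branches may interfere.

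Exact codes require $t<n/4$. Cr\'epeau, Gottesman, and Smith \cite{CGS} found that approximate quantum error correction (AQEC) reaches the no-cloning limit $t<n/2$, and Bergamaschi, Golowich, and Gunn \cite{BGG} approached this limit efficiently over alphabets of constant size. Linearity, however, is no longer automatic, because small failure amplitudes on the $\binom nt$ supports can add up. The error-set model of Elimelech, Albert, and Barg \cite{EABtheory} treats the linear combinations as part of the coding problem. For Pauli errors of bounded weight it contains all channels with Kraus operators in their span. The same authors proved in \cite{EAB} that their sufficient conditions yield a universal recovery map, that is, one map for the whole family. They also analyzed the error-set Petz map in this role.

It remains to ask which rates the model permits. Write $t=pn$ and $\delta=1-2p$. The Singleton bound limits the rate to $\delta\ln q$ nats per qudit. Ma, Tan, and Wright \cite{MTW} showed that Haar-random codes correct the whole span at every rate below the quantum Hamming bound
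\begin{equation}\label{eq:hamming}
\ln q-h(p)-p\ln(q^2-1)=\delta\ln q-h(p)+O(q^{-2}),
\end{equation}
and they conjectured that degeneracy cannot improve on these codes. For exact codes the Hamming bound has since been proved without assuming nondegeneracy \cite{ZC}. As $p\to1/2$, the term $h(p)$ in \eqref{eq:hamming} tends to one bit per qudit, so a positive rate requires $q$ to be exponential in $1/\delta$. The codes of \cite{BGG}, which are stated for channels acting on a fixed set of qudits, also use exponentially large alphabets.

We show that this bit can be saved without giving up any linear combinations. For encoders with private randomness, the capacity of the error-set model is
\[
\big[(1-2p)\ln q-\Theta(h(2p))\big]_+
\]
uniformly in $q$ and $p$, where $[x]_+=\max\{x,0\}$. The gap to the Singleton bound is thus governed by $h(2p)$, which vanishes at the no-cloning limit, and the smallest alphabet of positive capacity is polynomial in $1/\delta$. When $q\ge e^{8/\delta}$, the same rates are attained by subspace codes, which is the setting of \cite{EAB,MTW}. The converse follows from known bounds for the depolarizing channel \cite{Cerf,FKG}. Our contribution is the construction.

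There are two obstacles. The first is that $h(p)$ is the entropy of the error locations, so the decoder has to learn them at almost no cost. We permute half of the data qudits coherently within blocks. Noise that damages both halves at a position leaves a trace in the permutation, and noise that damages only one half wastes part of its budget. This test fails with exponentially small probability on a random input. The second obstacle is specific to the span. When the alphabet is small, the failure amplitudes of different supports are numerous enough to add up on a particular codeword. We do not try to bound this effect operator by operator. Instead, we encrypt every data qudit using a hidden short key and a fresh nonce stored beside the qudit. We then show that the completeness relation of the channel leaves almost no weight for Kraus operators that exploit the effect.

Several ingredients come from earlier work. Concatenating a degenerate inner code with a random outer code goes back to \cite{DSS}. Symmetrization was proposed as a form of error suppression in \cite{Barenco}, Young diagrams serve as syndromes in \cite{OB}, and permutation-invariant codes improve capacity thresholds in \cite{BL,Agarwal}. Our use of the nonces is inspired by Zhandry's recording of quantum queries \cite{Zhandry}. Short keys against adversarial quantum noise appear in \cite{LS}, and we shorten ours by Ahlswede's elimination technique \cite{Ahlswede} in its operator form \cite{AW,BDNW}. Our decoders are built from the polar form of the Petz map used in \cite{MTW,EAB}.

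Section~\ref{sec:model} defines the capacity and states the results. Section~\ref{sec:locate} constructs the inner code and its locating test. Section~\ref{sec:large} treats subspace codes over large alphabets, and Section~\ref{sec:small} treats small alphabets. Section~\ref{sec:capacity} adds the converse and completes the proof. Auxiliary facts are collected in the appendix.

\section{The error-set model and its capacity}\label{sec:model}

Logarithms are natural, and $\|\cdot\|$ denotes the Euclidean or the operator norm. Let $\cE_t$ be the set of Pauli operators of weight at most $t$ on $(\C^q)^{\otimes n}$, and put $\cV_t=\Span(\cE_t)$. Let $\mathscr N(\cE_t)$ be the set of all channels with Kraus operators in $\cV_t$. These are the $\cE_t$-controlled channels of \cite{EABtheory,EAB}. They include every quantum algorithm that interacts with $t$ positions chosen adaptively and in superposition. As in \cite{EAB}, we measure the error by $d_{\rm wc}=\sqrt{1-\mathcal F_{\rm wc}}$, where $\mathcal F_{\rm wc}$ is the least value of the fidelity $\|\sqrt\rho\sqrt\sigma\|_1$ between the outputs of two channels, over all inputs entangled with a reference system.

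\begin{definition}[Codes and capacity]
A \emph{code} is an encoding channel $\mathsf{Enc}(\rho)=\EE_\omega V_\omega\rho V_\omega^\dag$, where $V_\omega:\C^K\to(\C^q)^{\otimes n}$ are isometries and $\omega$ is a random variable known only to the encoder. It is a \emph{subspace code} if $\omega$ is constant. Its universal decoding error is
\[
\inf_{\cR}\ \sup_{\cN\in\mathscr N(\cE_t)}d_{\rm wc}\big(\cR\circ\cN\circ\mathsf{Enc},\,I_{L(\C^K)}\big),
\]
where $\cR$ ranges over channels. The capacity $C_q(p)$ is the supremum of the rates $\liminf\frac1n\ln K$ over sequences of codes of unbounded length whose error for $t=\lfloor pn\rfloor$ tends to zero. The capacity $C_q^{\rm sub}(p)\le C_q(p)$ is defined in the same way with subspace codes.
\end{definition}

The codes of \cite{CGS,BGG} also use private randomness. Throughout the paper, $0<p<1/2$ and $\delta=1-2p$.

\begin{theorem}[Capacity of the error-set model]\label{th:main}
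There is an absolute constant $A$ such that, for all $q\ge2$ and $0<p<1/2$,
\[
\big[\delta\ln q-A\,h(\delta)\big]_+\ \le\ C_q(p)\ \le\ \big[\delta\ln q-\tfrac13h(\delta)\big]_+ .
\]
If $\delta\ln q\ge8$, the same bounds hold for $C_q^{\rm sub}(p)$.
\end{theorem}

The lower bound rests on the next two theorems, in which $c>0$ is an absolute constant. In both of them the error is exponentially small in $n$.

\begin{theorem}[Large alphabets]\label{th:large}
If $\delta\le1/8$ and $\delta\ln q\ge8$, then $C_q^{\rm sub}(p)\ge\delta\ln(c\,q\,\delta^{2})$.
\end{theorem}

\begin{theorem}[Small alphabets]\label{th:small}
If $\delta\le1/8$ and $\delta\ln q\le8$, then $C_q(p)\ge\delta\ln(c\,q\,\delta^{18})$.
\end{theorem}

The rate in Theorem~\ref{th:large} exceeds \eqref{eq:hamming} by at least $\ln2-O(\delta\ln(1/\delta))$, so Haar-random codes are not optimal even among subspace codes. For the largest correctable fraction of errors we obtain the following.

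\begin{cor}\label{cor:threshold}
Let $p_q=\sup\{p:C_q(p)>0\}$. Then $\frac1{2q}\le\frac12-p_q=O(q^{-1/18})$.
\end{cor}

By comparison, \eqref{eq:hamming} vanishes at distance $\Theta(1/\ln q)$ from $1/2$. We have not optimized the exponent $18$. Below, a quantity is called \emph{negligible} if it is at most $e^{-an}$ for all large $n$, where $a>0$ depends only on $q$ and $p$.

\section{Locating coherent errors}\label{sec:locate}

Fix integers $m\ge4$, $d\ge m^2$, and $M\ge1$. Let $n$ be a multiple of $m$, let $t<n/2$, and put
\[
N=2n,\qquad L=e^{6n/\sqrt m},\qquad \theta=Nm/d .
\]
Then $e^{3\theta}\le L^{1/2}$ and $e^{N/m}\le L^{1/3}$. We take $n$ large enough that $N+1\le L^{1/4}$. We will often use the bound
\begin{equation}\label{eq:binom}
\sum_{j\le\sigma}\binom Nj\le b_\sigma:=m^\sigma e^{N/m},
\end{equation}
which follows by expanding $(1+1/m)^N$.

\subsection{The inner code}

Divide the $n$ positions into blocks of size $m$. Each position consists of a \emph{fixed slot} and a \emph{mobile slot}. Every slot has a nonce register $\C^M$ and a data register $\C^d$, and a mobile slot also has a label register $\C^m$. The local dimension is therefore $mM^2d^2$. Denote the physical space by $\cB$. The group $\fG=S_m^{n/m}$ acts on $\cB$ by permuting the mobile slots within blocks.

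The input consists of $N$ \emph{particles}, each with state space $\C^M\otimes\C^d$. There is one fixed particle for each position, and there are $m$ mobile particles, labeled $1,\dots,m$, for each block. A basis state of the label registers determines a \emph{configuration} $\chi$, which maps slots to particles. A fixed slot is mapped to its own particle, and a mobile slot to the particle of its block whose label it displays. Thus
\[
\cB=\bigoplus_\chi\bigotimes_{\ell}(\C^M\otimes\C^d)^{\otimes\chi^{-1}(\ell)},\qquad|\chi^{-1}(\ell)|\le m .
\]
The inner encoding $\Vin$ is the isometry that places the particles in the slots in a uniform superposition over all bijective configurations. Every vector in its range is fixed by $\fG$. Noise may produce configurations that are not bijective.

Let $\cA=(\C^d)^{\otimes N}$ be the data space, let $\cA'$ be a copy of it, and let $\Phi\in\cA\otimes\cA'$ be the normalized maximally entangled vector. For an operator $O$ defined on $\cA$, write $\vv O=(O\otimes I)\Phi$ and $\|O\|_\tau=\|\vv O\|$. We denote the normalized trace on $\cA$ by $\tau$.

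For a set $S$ of slots, let $e_S$ be the following projector on $\cB\otimes\cA'$. It requires that $\chi$ be injective on $S$ and that, for each $v\in S$, the data register of $v$ be maximally entangled with the qudit $\chi(v)$ of $\cA'$. Then
\begin{equation}\label{eq:eS}
\tr_{\cA'}e_S\preceq d^{N-2|S|}I .
\end{equation}
For $X,Z\subseteq[n]$, let $S(X,Z)$ consist of the fixed slots outside $X$ and the mobile slots outside $Z$. For $T\subseteq[n]$, let $\fG_T\le\fG$ be the subgroup that moves only slots at positions in $T$, and let $P_T$ be the projector onto the vectors fixed by $\fG_{T^c}$. Define
\[
\cW=\sum_{|T|=t}\big(\ran P_T\cap\ran e_{S(T,T)}\big),\qquad \cW^+=\sum_{|S|\ge N-2t}\ran e_S .
\]
Both spaces are invariant under $\fG$, and $\cW\subseteq\cW^+$. An operator acting on $T$ leaves all other slots alone. Hence, by linearity,
\begin{equation}\label{eq:inW}
\vv{F\,\Vin(\ket a\otimes I_\cA)}\in\cW\qquad\text{for all }F\in\cV_t,\ a\in[M]^N .
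\end{equation}

The projectors $e_S$ do not commute, since two slots can claim the same particle. Lemma~\ref{lem:port} in the appendix replaces them by a direct sum decomposition. Apply it, for every $\chi$ and $\ell$, to the data registers of the slots in $\chi^{-1}(\ell)$. Let $J$ be the direct sum over $\chi$ of the tensor product over $\ell$ of the resulting maps. Then $\|J\|^2\le e^\theta$ and $\|J^{-1}\|^2\le e^{2\theta}$. Let $1_S$ project onto those summands of the domain of $J$ in which the set of marked slots is exactly $S$, and put $E_S=J1_SJ^{-1}$. Since $J1_S$ is a partial isometry, $\bar E_S=J1_SJ^\dag$ is the orthogonal projector onto $\ran E_S$. The construction gives
\begin{gather}
\sum_SE_S=I,\qquad\sum_S\|E_Sw\|^2\le e^{2\theta}\|w\|^2,\qquad\sum_S\bar E_S\preceq e^\theta I,\label{eq:E1}\\
\ran E_S\subseteq\ran e_S,\qquad E_Se_A=0\ \text{ unless }A\subseteq S,\qquad gE_Sg^{-1}=E_{gS}\quad(g\in\fG).\label{eq:E2}
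\end{gather}
A fixed particle is claimed by exactly one slot. Therefore the ranges of $E_{S(X,Z)}$ and $E_{S(X',Z')}$ are orthogonal when $X\ne X'$.

\subsection{The locating test}

By \eqref{eq:eS}, each hypothesis about the error locations costs $d^{4t-N}$, and there are $\binom nt$ of them. The next proposition covers the whole space $\cW$, approximately, at a total cost of $L^6d^{4t-N}$.

\begin{prop}\label{prop:locate}
There is an orthogonal projector $\Theta$ on $\cB\otimes\cA'$ such that
\begin{equation}\label{eq:accept}
\|(I-\Theta)w\|\le2L^{-1/8}\|w\|\qquad\text{for all }w\in\cW .
\end{equation}
Moreover, there are projectors $\Gamma_j$ in the group algebra of $\fG$ and sets $S_j$ of $N-2t+\sigma_j$ slots, with $\sigma_j\ge0$, such that
\begin{equation}\label{eq:cover}
\Theta\preceq L\sum_j\Gamma_je_{S_j}\Gamma_j,\qquad\sum_jm^{-3\sigma_j}\Gamma_j\preceq L^5I .
\end{equation}
In particular, $\ran\Theta\subseteq\cW^+$ and $\|\tr_{\cA'}\Theta\|\le L^6d^{4t-N}$.
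\end{prop}

\begin{proof}
The index $j$ runs over triples $(T,X,Z)$ with $|T|=t$ and $X,Z\subseteq T$. We put $S_j=S(X,Z)$ and $\sigma_j=2t-|X|-|Z|$. Fix a unit vector $w\in\cW$.

\medskip\noindent\textbf{Step 1: Splitting the vector.}
Let $v=E_{S(X,Z)}w$. By \eqref{eq:E2}, $v$ lies in the range of $H=\sum_TP_T$, where $T$ runs over the $t$-sets containing $X\cup Z$. The operator $H$ is central in the group algebra of $\fG_{(X\cup Z)^c}$. On an irreducible representation of this group, it is therefore either zero or a scalar that dominates a nonzero projector. So its pseudoinverse satisfies $H^+\preceq I$. The vectors $w_{(T,X,Z)}=P_TH^+v$ sum to $v$, and their squared norms sum to $\langle v,H^+v\rangle\le\|v\|^2$. They remain in $\ran E_{S(X,Z)}$, which is invariant under that group. Using \eqref{eq:E1}, we obtain
\begin{equation}\label{eq:split}
w=\sum_jw_j,\qquad w_j\in\ran P_T\cap\ran E_{S_j},\qquad\sum_j\|w_j\|^2\le e^{2\theta}.
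\end{equation}

\medskip\noindent\textbf{Step 2: Symmetry types.}
Let $\lambda$ assign a partition of $m$ to each block, and let $\alpha$ assign a partition of an integer at most $m$ to each block. There are at most $e^{\pi\sqrt{2m/3}}$ partitions of $m$. Hence the number of pairs $(\lambda,\alpha)$ is at most $\big((m+1)e^{2\pi\sqrt{2m/3}}\big)^{n/m}\le L$.

Let $P^\lambda$ and $P_T^\alpha$ be the isotypic projectors of $\fG$ and $\fG_T$, where $P_T^\alpha=0$ if the sizes in $\alpha$ do not match the intersections of $T$ with the blocks. The projectors $p_T^{\lambda\alpha}=P^\lambda P_T^\alpha P_T$ are mutually orthogonal for fixed $T$, and they sum to $P_T$. Their sum over $T$ is central, so
\[
\sum_{|T|=t}p_T^{\lambda\alpha}=c_{\lambda\alpha}P^\lambda
\]
for a number $c_{\lambda\alpha}\ge0$. Fix $X$ and $k$, and for every $t$-set $T$ put
\[
H_T=P_T\sum_{Z\subseteq T,\ |Z|=k}\bar E_{S(X,Z)} .
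\]
By \eqref{eq:E2}, the two factors commute, $H_T\succeq0$, and $gH_Tg^{-1}=H_{gT}$. By \eqref{eq:E1}, $\sum_TH_T\preceq\binom n{t-k}e^\theta I$.

Write $\ran P^\lambda$ as the tensor product of the irreducible representation $\lambda$ with a multiplicity space. By Pieri's rule, the $\fG_{T^c}$-invariant vectors in $\lambda$ form a multiplicity-free representation of $\fG_T$. Schur's lemma then gives
\[
P^\lambda H_TP^\lambda=\sum_\alpha p_T^{\lambda\alpha}\otimes A_{\lambda\alpha},\qquad A_{\lambda\alpha}\succeq0 .
\]
The operators $A_{\lambda\alpha}$ do not depend on $T$, because the sets $T$ that match $\alpha$ form one $\fG$-orbit. Summing over $T$ shows that $c_{\lambda\alpha}\|A_{\lambda\alpha}\|\le\binom n{t-k}e^\theta$. For $j=(T,X,Z)$ with $|Z|=k$, we have $\ket{w_j}\bra{w_j}\preceq\|w_j\|^2H_T$ and $t-k\le\sigma_j$. Consequently,
\begin{equation}\label{eq:rare}
c_{\lambda\alpha}\|p_T^{\lambda\alpha}w_j\|^2\le b_{\sigma_j}e^\theta\|w_j\|^2 .
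\end{equation}
In words, the types that are shared by many sets $T$ carry little weight.

\medskip\noindent\textbf{Step 3: Discarding the ambiguous types.}
Let $\Gamma_j$ be the sum of the $p_T^{\lambda\alpha}$ with $c_{\lambda\alpha}\le L^2b_{\sigma_j}^2$. For fixed $\sigma$ and $T$, there are $\binom{2t}\sigma\le b_\sigma$ indices $j$ with $\sigma_j=\sigma$. Hence $\sum_{j:\sigma_j=\sigma}\Gamma_j\preceq L^3b_\sigma^3I$, which gives the second part of \eqref{eq:cover}.

By \eqref{eq:rare}, $\|(I-\Gamma_j)w_j\|^2\le e^\theta\|w_j\|^2/(Lb_{\sigma_j})$. For fixed $\sigma$ and $X$, there are at most $\binom N\sigma\le b_\sigma$ indices $j$, since such an index is determined by $T\setminus X$ and $T\setminus Z$. Terms with different $X$ are orthogonal. So the Cauchy--Schwarz inequality and \eqref{eq:split} show that $w'=\sum_j\Gamma_jw_j$ satisfies
\[
\|w-w'\|^2\le(N+1)e^{3\theta}/L\le L^{-1/4}.
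\]
Put $\Omega=\sum_j\Gamma_je_{S_j}\Gamma_j$, and let $\Theta$ be its spectral projector for $[1/L,\infty)$. Then $\Theta\preceq L\Omega$. Since $w'=\sum_j\Gamma_je_{S_j}w_j$, we have $\ket{w'}\bra{w'}\preceq e^{2\theta}\Omega$, and therefore $\|(I-\Theta)w'\|^2\le e^{2\theta}/L$. This proves \eqref{eq:accept}. The last assertion follows from \eqref{eq:eS}, \eqref{eq:cover}, and $d^2\ge m^3$.
\end{proof}

The noise can also insert part of another codeword. To exclude such forgeries we will use the fact that every $S_j$ contains more slots than the noise can reach.

\begin{lemma}\label{lem:forge}
For every set $S$ of at least $2t$ slots, each $v\in\cW^+$ can be written as $\sum_Av_A$, where $A$ runs over the subsets of $S$ with $|S\setminus A|=2t$, $v_A\in\ran e_A$, and $\sum_A\|v_A\|^2\le e^{3\theta}\|v\|^2$.

Furthermore, suppose that operators $Q_j\succeq0$ satisfy $\|e_AQ_je_A\|\le\nu d^{-2\sigma_j}$ whenever $A\subseteq S_j$ and $|S_j\setminus A|=2t$. Then
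\[
L\sum_j\bra v\Gamma_jQ_j\Gamma_j\ket v\le L^7\nu\,m^{N-4t}\|v\|^2\qquad(v\in\cW^+).
\]
Both statements remain true after tensoring with an auxiliary system on which $Q_j$ may also act.
\end{lemma}

\begin{proof}
By \eqref{eq:E2}, $v$ is the sum of the vectors $E_{S'}v$ with $|S'|\ge N-2t$. Assign to each such $S'$ a set $A\subseteq S\cap S'$ of size $|S|-2t$, and collect the terms with the same $A$. The bounds on $J$ and $J^{-1}$ give the first statement.

Apply it to $\Gamma_jv\in\cW^+$ and $S=S_j$. There are at most $b_{N-4t+\sigma_j}$ sets $A$. By the Cauchy--Schwarz inequality and $d^2\ge m^4$,
\[
\bra v\Gamma_jQ_j\Gamma_j\ket v\le b_{N-4t+\sigma_j}\,\nu d^{-2\sigma_j}e^{3\theta}\|\Gamma_jv\|^2\le L\nu\,m^{N-4t}m^{-3\sigma_j}\|\Gamma_jv\|^2 .
\]
Now sum over $j$ and use \eqref{eq:cover}.
\end{proof}

\subsection{The decoder}

For a linear map $V:\C^K\to\cA$, define $D_V:\cB\to\C^K\otimes\cB\otimes\cA'$ by
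\[
D_V\phi=d^{N/2}\sum_i\ket i\otimes\Theta\big(\phi\otimes\overline{V\ket i}\big),
\]
where the bar denotes complex conjugation. Its adjoint acts as
\begin{equation}\label{eq:synth}
D_V^\dag(\psi\otimes\vv O)=O^\Theta V\psi,\qquad\text{where }\vv{O^\Theta}=\Theta\vv O .
\end{equation}
Thus $D_V^\dag$ is the error-synthesis operator of \cite{EAB} for the error set given by an orthonormal basis of $\ran\Theta$. Let $\widehat D_V$ be the partial isometry obtained from $D_V$ by rounding singular values at least $1/2$ to $1$ and all others to $0$. Applying $\widehat D_V$ and discarding $\cB\otimes\cA'$ is the Petz map of that error set, with its small singular values removed.

From now on we take
\[
\delta\le\tfrac18,\qquad m=\lceil\delta^{-2}\rceil,\qquad t=\lfloor pn\rfloor,
\]
so that $L\le e^{3\delta N}$ and $N-4t\ge\delta N$. By Lemma~\ref{lem:alphabet}, it suffices to construct codes with $mM^2d^2\le q$.

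\section{Subspace codes over large alphabets}\label{sec:large}

For large $d$ no nonces are needed, and a Haar-random outer code suffices.

\begin{proof}[Proof of Theorem~\ref{th:large}]
Take $M=1$, $d=\lfloor\sqrt{q/m}\rfloor$, and $K=\lfloor d^{N-4t}/L^7\rfloor$. The hypotheses give $\ln m\le1/\delta$ and $\ln d\ge3/\delta$. In particular $d\ge m^2$, and the rate is asymptotically at least $2\delta\ln d-42\delta\ge\delta\ln(cq\delta^2)$.

Let $G:\C^K\to\cA$ have entries $d^{-N/2}g_{ai}$, where the $g_{ai}$ are independent standard complex Gaussians. Every use of Lemma~\ref{lem:gauss} below has a dimension factor at most $\Lambda=O(\sqrt n)$, with $q$ fixed.

\medskip\noindent\textbf{Step 1: The synthesis operator is almost a partial isometry.}
Write $D=D_G$ and $Y_a=(I\otimes\bra a)\Theta$. Then
\[
D^\dag=\sum_{a,i}g_{ai}\bra i\otimes Y_a,\qquad\sum_aY_a^\dag Y_a=\Theta,\qquad\sum_aY_aY_a^\dag=\tr_{\cA'}\Theta .
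\]
Proposition~\ref{prop:locate} gives $K\|\tr_{\cA'}\Theta\|\le1/L$, so $\EE\|D\|\le\Lambda$.

Let $\Theta'$ and $e'_S$ denote the operators $\Theta$ and $e_S$ with $\cA'$ replaced by another copy $\cA''$, and put $\mu=\|\Theta'\Theta\|$ on $\cB\otimes\cA'\otimes\cA''$. For $A\subseteq S$ we have $\|e_Ae'_Se_A\|\le d^{-2|A|}$. Lemma~\ref{lem:forge} with $Q_j=e'_{S_j}$ therefore yields $\mu^2\le L^7(m/d^2)^{N-4t}$, which is negligible.

Let $\tilde D$ be an independent copy of $D$. The pair $(D\pm\tilde D)/\sqrt2$ has the same distribution as $(D,\tilde D)$. By Jensen's inequality,
\[
\EE\|DD^\dag-I\otimes\Theta\|\le\EE\|DD^\dag-\tilde D\tilde D^\dag\|\le2\,\EE\|D\tilde D^\dag\| .
\]
Given $D$, the two variance parameters of $D\tilde D^\dag$ are at most $\|D\|^2/L$ and $\|(D\otimes I_{\cA'})\Theta\|^2$. In turn, those of
\[
(D\otimes I_{\cA'})\Theta=\sum_{a,i}\bar g_{ai}\ket i\otimes(Y_a^\dag\otimes I_{\cA'})\Theta
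\]
are at most $1/L$ and $\mu^2$. Applying Lemma~\ref{lem:gauss} twice, we conclude that
\begin{equation}\label{eq:iso}
\EE\|DD^\dag-I\otimes\Theta\|\le2\Lambda^2(2L^{-1/2}+\mu).
\end{equation}

\medskip\noindent\textbf{Step 2: The rejected part is not amplified.}
Let $\Pi$ be the projector onto $\cW^+$. Taking $S$ to be the set of all slots in Lemma~\ref{lem:forge} gives $\Pi\preceq e^{3\theta}\sum_{|A|=N-2t}e_A$. Since $\ln d\ge3/\delta$,
\begin{equation}\label{eq:hamregime}
\|\tr_{\cA'}\Pi\|\le e^{3\theta}2^Nd^{4t-N}\le1 .
\end{equation}
A unit vector $\phi\otimes\phi'\in\cB\otimes\cA'$ satisfies $\|e_A(\phi\otimes\phi')\|^2\le d^{-|A|}$. Hence
\[
K\|\Pi(\phi\otimes\phi')\|^2\le e^{3\theta}2^Nd^{-2t}\le1,
\]
where we used $2t\ge N-4t$. For a unit vector $\psi$, the map $\vv O\mapsto OG\psi$ on $\cW^+$ equals $\sum_a\gamma_a(I\otimes\bra a)\Pi$, with independent standard Gaussians $\gamma_a=\sum_ig_{ai}\psi_i$. By the two preceding bounds, its norm has mean at most $\Lambda$ and is a $K^{-1/2}$-Lipschitz function of $\gamma$. Apply Gaussian concentration on a $\frac12$-net of the unit sphere of $\C^K$, of size at most $5^{2K}$. This gives
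\begin{equation}\label{eq:inj}
\EE\sup\big\{\|OG\psi\|:\ \vv O\in\cW^+,\ \|O\|_\tau=\|\psi\|=1\big\}=O(\Lambda).
\end{equation}

\medskip\noindent\textbf{Step 3: Recovery.}
We have $\EE\tr(G^\dag G-I)^2=K^2/d^N$, which is negligible. By Markov's inequality, we can fix $G$ so that $\|G^\dag G-I\|$ and the norm in \eqref{eq:iso} are negligible and the supremum in \eqref{eq:inj} is $O(\Lambda)$.

Let $F\in\cV_t$ and $O=F\Vin$. For a unit vector $\psi$, put $\phi=OG\psi$ and $\xi=\psi\otimes\Theta\vv O$. By \eqref{eq:inW}, \eqref{eq:accept}, \eqref{eq:synth}, and \eqref{eq:inj}, the norm $\|D^\dag\xi-\phi\|$ is a negligible multiple of $\|O\|_\tau$. By \eqref{eq:iso}, so is $\|D\phi-\xi\|$. Lemma~\ref{lem:polar} and \eqref{eq:accept} then give
\[
\big\|\widehat D_GOG-I\otimes\vv O\big\|\le\varepsilon\|O\|_\tau
\]
with a negligible $\varepsilon$ that does not depend on $F$. The Kraus operators of a channel satisfy $\sum_\alpha\|F_\alpha\Vin\|_\tau^2=1$. So the operator $\sum_\alpha\widehat D_GF_\alpha\Vin G\otimes\ket\alpha$ is within $\varepsilon$ of $I\otimes\ket\zeta$ for a unit vector $\zeta$. Replacing $G$ by the isometry $V=G(G^\dag G)^{-1/2}$ changes it negligibly. Lemma~\ref{lem:fidelity} now shows that the subspace code $\Vin V$ has negligible universal decoding error.
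\end{proof}

\section{Linearity over small alphabets}\label{sec:small}

The inequality \eqref{eq:hamregime} requires $d^\delta>2$. For smaller $d$, the part of an error that is rejected by $\Theta$ is still small on average over $\cA$, but Step 2 no longer bounds it on a codeword. In this section we obtain such a bound, not for single operators, but for the sum over the Kraus operators of any channel. We set
\[
M=36m^2,\qquad r=n/m,
\]
and we let $d$ be a power of $4$. Paulis on a data qudit are the tensor products of qubit Paulis, taken modulo phases.

\subsection{Nonces and trace preservation}

A \emph{table} $\pi$ assigns a Pauli $\pi(\ell,a)$ on $\C^d$ to every particle $\ell$ and every nonce value $a\in[M]$. Let $W_\pi$ be the unitary on $\cB$ that applies $\pi(\chi(v),a_v)$ to the data register of each slot $v$, controlled on its label and its nonce $a_v$. It is a tensor product over positions, so $W_\pi^\dag\cV_tW_\pi=\cV_t$.

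The encoder will choose the nonces uniformly at random. We purify this choice with a register $\cC=(\C^M)^{\otimes N}$ that neither the noise nor the decoder can access. For $F\in\cV_t$, define $F_\pi:\cA\to\cB\otimes\cC$ by
\[
F_\pi=M^{-N/2}\sum_aW_\pi^\dag FW_\pi\Vin(\ket a\otimes I_\cA)\otimes\ket a_\cC .
\]
By \eqref{eq:inW}, $\vv{F_\pi}\in\cW\otimes\cC$. We have $W_\pi\Vin=\Vin W'_\pi$, where $W'_\pi$ applies the same Paulis directly to the particles. Hence $\|F\|_*:=\|F_\pi\|_\tau$ does not depend on $\pi$. For the Kraus operators of a channel, $\sum_\alpha F_{\alpha,\pi}^\dag F_{\alpha,\pi}=I$, and so $\sum_\alpha\|F_\alpha\|_*^2=1$.

Call an isometry $V:\C^K\to\cA$ \emph{$u$-uniform} if $V^\dag OV=\tau(O)I$ for every $O$ of weight at most $u$. Here, weight at most $u$ means membership in the span of the operators acting on at most $u$ data qudits.

\begin{prop}\label{prop:linear}
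For every table $\pi$ there is a linear map $F\mapsto\tilde F_\pi$ on $\cV_t$ with the following properties. In (a) and (c), $V$ is any $(2t+2r)$-uniform isometry.
\begin{enumerate}
\item[(a)] For $F,F^{(1)},\dots,F^{(K)}\in\cV_t$,
\[
\|\tilde F_\pi\|_\tau^2\le e^{r/6}\|F\|_*^2,\qquad\Big\|\sum_i\tilde F^{(i)}_\pi V\ket i\Big\|^2\le e^{r/6}\sum_i\|F^{(i)}\|_*^2 .
\]
\item[(b)] If $\pi$ is uniformly random, then $\EE_\pi\|F_\pi-\tilde F_\pi\|_\tau^2\le e^{-r/2}\|F\|_*^2$.
\item[(c)] If $F_\alpha\in\cV_t$ are the Kraus operators of a channel, then
\[
\Big\|\sum_\alpha V^\dag(F_{\alpha,\pi}-\tilde F_{\alpha,\pi})^\dag(F_{\alpha,\pi}-\tilde F_{\alpha,\pi})V\Big\|\le\sum_\alpha\|F_{\alpha,\pi}-\tilde F_{\alpha,\pi}\|_\tau^2+6e^{-r/2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof overview]
After decryption, a Pauli error on a particle carries a phase that depends on the nonce. For a random table, this phase disturbs the entanglement between the nonce and its copy in $\cC$. The set $Y$ of disturbed nonces thus contains almost all damaged particles, and it never contains an untouched one. We let $\tilde F_\pi$ keep the terms with at most $r$ damaged particles outside $Y$. Terms with different $Y$ are orthogonal. So a product in which at least one factor is a kept term has weight about $2t$, rather than $4t$, and a uniform code cannot be told apart from the maximally mixed state at this weight. Products of two discarded terms cannot be estimated in this way. Their sum, however, is determined by the completeness relation.
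\renewcommand{\qedsymbol}{}
\end{proof}

\begin{proof}
Put $\eta=m/M$ and $\vartheta=N\eta=r/18$.

\medskip\noindent\textbf{Step 1: Defining $\tilde F_\pi$.}
For every $\chi$ and $\ell$, apply Lemma~\ref{lem:port} to the nonce registers of the slots in $\chi^{-1}(\ell)$, with the $\ell$th factor of $\cC$ as the reference. Tensor the resulting map with the identity on the data registers of these slots, and call it $J_\ell$. In the summand that marks the slot $v$, move the data register of $v$ into a distinguished tensor factor. The domain of $J_\ell$ then has the form $\cK^0_\ell\oplus(\C^d\otimes\cK^1_\ell)$. Also $J_\ell^\dag J_\ell=I+\Delta_\ell$, where $\|\Delta_\ell\|\le\eta$ and $\Delta_\ell$ vanishes on $\cK^0_\ell$. In this proof, $J$ denotes the invertible map
\[
J=\bigoplus_\chi\bigotimes_\ell J_\ell:\ \bigoplus_{\chi,Y}(\C^d)^{\otimes Y^c}\otimes\cK_{\chi,Y}\longrightarrow\cB\otimes\cC,
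\]
where $Y$ is the set of particles in the unmarked summand. We have $\|J\|^2\le e^\vartheta$ and $\|J^{-1}\|^2\le e^{2\vartheta}$.

Expand $B=J^{-1}F_\pi$ as
\[
B=\bigoplus_{\chi,Y}\sum_xx\otimes B_{\chi,Y,x},
\]
where $x$ runs over the Paulis on the qudits $Y^c$, and $B_{\chi,Y,x}$ maps the qudits $Y$ to $\cK_{\chi,Y}$. Only terms with
\begin{equation}\label{eq:degree}
|Y|+\wt(x)\le2t
\end{equation}
occur. To see this, take $F$ acting on a $t$-set $T$, and take one bijective configuration in the superposition that defines $\Vin$. A particle placed in a slot $v$ outside $T$ keeps its nonce maximally entangled with $\cC$. It is therefore mapped to the summand that marks $v$, and its data qudit is carried unchanged to the distinguished factor. So $Y\cup\supp(x)$ lies among the $2t$ particles placed in $T$. The general case follows by linearity.

Let $\tilde B$ be the part of $B$ with $\wt(x)\le r$, and define $\tilde F_\pi=J\tilde B$. The expansion is orthogonal, so $\|\tilde B\|_\tau^2\le\|B\|_\tau^2\le e^{2\vartheta}\|F\|_*^2$. For any two operators $F^{(1)},F^{(2)}\in\cV_t$, the product $\tilde B^{(1)\dag}\tilde B^{(2)}$ has weight at most $2t+r$. Part (a) follows from the uniformity of $V$ and $e^{3\vartheta}=e^{r/6}$.

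\medskip\noindent\textbf{Step 2: Proof of (b).}
Let $w=(F\Vin\otimes I)\Phi^*$, where $\Phi^*$ is maximally entangled between the particles and $\cC\otimes\cA'$. Then $\|w\|=\|F\|_*$ and $\vv{F_\pi}=(W_\pi^\dag\otimes W_\pi'^{\,T})w$. On each configuration, this unitary is a tensor product of unitaries $\mathsf W_\ell$, where $\mathsf W_\ell$ depends only on $\pi(\ell,\cdot)$.

Let $p_\ell$ project onto the part of the marked summand in which the distinguished qudit is orthogonal to the maximally entangled state with the qudit $\ell$ of $\cA'$. The discarded part of $\vv B$ is the part on which $\sum_\ell p_\ell>r$. Since the $\mathsf W_\ell$ are independent,
\[
\EE\|B-\tilde B\|_\tau^2\le3^{-r}\|w\|^2\max_\chi\prod_\ell\big\|\EE\,\mathsf W_\ell^\dag(J_\ell^{-1})^\dag(I+2p_\ell)J_\ell^{-1}\mathsf W_\ell\big\| .
\]
We have $\|J_\ell^{-1}-J_\ell^\dag\|^2\le\eta^2/(1-\eta)\le\eta/2$, and hence
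\[
(J_\ell^{-1})^\dag p_\ell J_\ell^{-1}\preceq2J_\ell p_\ell J_\ell^\dag+\eta I .
\]
The operator $J_\ell p_\ell J_\ell^\dag$ is a sum of at most $m$ projectors, one for each slot in $\chi^{-1}(\ell)$. On that slot and the references of $\ell$, such a projector equals
\[
\frac1M\sum_{a,a'}\ket{aa}\bra{a'a'}\otimes\sum_{x\ne I}\vv x\langle\!\langle x|,
\]
where $x$ now runs over single-qudit Paulis. The unitary $\mathsf W_\ell$ multiplies $\ket{aa}\otimes\vv x$ by the commutation sign of $x$ and $\pi(\ell,a)$. For $x\neq I$, these signs are uniform and independent for different $a$. Averaging therefore removes the terms with $a\ne a'$ and leaves an operator of norm $1/M$. Each factor in the product above is thus at most $(1-\eta)^{-1}+6\eta\le e^{8\eta}$. We obtain
\[
\EE\|F_\pi-\tilde F_\pi\|_\tau^2\le e^{9\vartheta-r}\|F\|_*^2=e^{-r/2}\|F\|_*^2 .
\]

\medskip\noindent\textbf{Step 3: Proof of (c).}
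Put $\mathsf G=J^\dag J$. The completeness relation reads $\sum_\alpha B_\alpha^\dag\mathsf GB_\alpha=I$. Hence
\begin{equation}\label{eq:complete}
\sum_\alpha(F_{\alpha,\pi}-\tilde F_{\alpha,\pi})^\dag(F_{\alpha,\pi}-\tilde F_{\alpha,\pi})=I-\sum_\alpha\big(\tilde B_\alpha^\dag\mathsf GB_\alpha+B_\alpha^\dag\mathsf G\tilde B_\alpha-\tilde B_\alpha^\dag\mathsf G\tilde B_\alpha\big).
\end{equation}
Expand $\mathsf G=\bigoplus_\chi\bigotimes_\ell(I+\Delta_\ell)$, and let $\mathsf G'$ be the sum of the products of at most $r$ factors $\Delta_\ell$. Then
\[
\|\mathsf G-\mathsf G'\|\le\sum_{j>r}\vartheta^j/j!\le e^{3\vartheta-r}.
\]
The operators $\Delta_\ell$ preserve $\chi$ and $Y$. By \eqref{eq:degree}, the right-hand side of \eqref{eq:complete} has weight at most $2t+2r$ once $\mathsf G$ is replaced by $\mathsf G'$. Its expectation in any code state then equals its normalized trace.

It remains to bound the cost of this replacement. In a code state, and also in the maximally mixed state, the expectation of $\sum_\alpha B_\alpha^\dag B_\alpha$ is at most $e^{2\vartheta}$ by completeness. The same bound holds for $\sum_\alpha\tilde B_\alpha^\dag\tilde B_\alpha$ by Step 1. By the Cauchy--Schwarz inequality, the replacement changes each of the three sums in \eqref{eq:complete}, in each of the two states, by at most $e^{5\vartheta-r}\le e^{-r/2}$. This proves (c).
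\end{proof}

\subsection{The outer code and a random key}

Assume that $\delta\ln q\le8$. Let $d$ be the largest power of $4$ with $mM^2d^2\le q$, so that $d^2>q/(16\cdot36^2m^5)$. Theorem~\ref{th:small} is trivial unless $cq\delta^{18}>1$. If $c$ is small enough, we may therefore assume that $d\ge m^2$.

Let $y$ be the least integer with
\begin{equation}\label{eq:y}
y\ge2r,\qquad d^{2y}\ge L^{10}m^{N-4t},
\end{equation}
and put $u=2t+y$. For infinitely many $n$, Lemma~\ref{lem:AG} gives a stabilizer code $V_0:\C^K\to\cA$ with no nonidentity normalizer element of weight at most $u$, and with
\[
d^{N-2u-4N/\sqrt d}\le K\le d^{N-2u}.
\]
Since $\ln d\le4/\delta$ and $1/\sqrt d\le1/m\le\delta^2$, its rate satisfies
\begin{equation}\label{eq:rate}
\frac{\ln K}n\ge2\delta\ln\frac dm-60\delta-\frac{4\ln d}m-\frac{8\ln d}{\sqrt d}-o(1)\ge\delta\ln(cq\delta^{18})-o(1).
\end{equation}
The same estimate shows that the exponent in the lower bound for $K$ is positive.

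A \emph{key} is a pair $(\pi,V)$, where $\pi$ is a table and $V=UV_0$ for a tensor product $U$ of single-qudit Clifford unitaries. Every such $V$ is $u$-uniform. In a \emph{random key}, the entries of $\pi$ and the factors of $U$ are uniform and independent.

\begin{lemma}\label{lem:key}
Fix $F^{(1)},\dots,F^{(K)}\in\cV_t$ with $\sum_i\|F^{(i)}\|_*^2=1$. For a random key, put
\[
\phi=\sum_iF_\pi^{(i)}V\ket i,\qquad\xi=\sum_i\ket i\otimes\vv{F_\pi^{(i)}} .
\]
Then $\EE\|\widehat D_V\phi-\xi\|^2=O(L^{-1/4})$. Moreover, $\EE\|\widehat D_{V'}W_{\pi'}^\dag W_\pi\phi\|^2\le4L^{-3}$ for every fixed key $(\pi',V')$.
\end{lemma}

\begin{proof}
Condition on $\pi$. Averaging over the Pauli part of $U$ gives, for operators $O_i$ that do not depend on $U$,
\begin{equation}\label{eq:first}
\EE\Big\|\sum_iO_iV\ket i\Big\|^2=\sum_i\|O_i\|_\tau^2 .
\end{equation}
Put $\xi'=(I\otimes\Theta)\xi$. By \eqref{eq:accept}, \eqref{eq:synth}, and \eqref{eq:first}, both $\|\xi-\xi'\|^2$ and $\EE\|D_V^\dag\xi'-\phi\|^2$ are at most $4L^{-1/4}$.

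Expanding $V\ket j\otimes\overline{V\ket i}$ in the orthonormal basis of the vectors $\vv x$, with $x$ a Pauli on $\cA$, gives
\[
D_VOV=\sum_xV^\dag x^\dag V\otimes\Theta\vv{Ox}.
\]
The term $x=I$ contributes $\xi'$ to $D_V\phi$. The other terms are uncorrelated, again by averaging over the Pauli part of $U$. The operator $V^\dag xV$ is unitary if $U^\dag xU$ is in the normalizer of $V_0$, and it is zero otherwise. If $x$ has weight $s\ge1$, then $U^\dag xU$ is uniform among the $(d^2-1)^s$ Paulis with the same support. At most $d^{2(s-u)}$ of them are in the normalizer, since two normalizer elements cannot differ in $u$ or fewer places. So the probability of this event is at most $(1-d^{-2})^{-N}d^{-2u}\le Ld^{-2u}$. Finally,
\[
\sum_x\|\Theta\vv{Ox}\|^2\le d^N\|\tr_{\cA'}\Theta\|\,\|O\|_\tau^2 .
\]
Thus $\EE\|D_V\phi-\xi'\|^2\le L^7d^{4t-2u}\le L^{-3}$ by \eqref{eq:y}. The first claim follows from Lemma~\ref{lem:polar}.

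For the second claim, \eqref{eq:first} and $W_\pi\Vin=\Vin W'_\pi$ show that the expectation equals $\sum_i\|\widehat D_{V'}F^{(i)}_{\pi'}\|_\tau^2$. By Lemma~\ref{lem:polar} and \eqref{eq:cover},
\[
\widehat D_{V'}^\dag\widehat D_{V'}\preceq4D_{V'}^\dag D_{V'}\preceq4L\sum_j\Gamma_jQ_j\Gamma_j,
\]
where $Q_j$ is the following operator on $\cB$. It vanishes on the configurations that are not injective on $S_j$. On the others, it acts on the data registers of $S_j$ as $d^{N-|S_j|}$ times the partial trace of $V'V'^\dag$ down to the qudits $\chi(S_j)$. If $A\subseteq S_j$ and $|S_j\setminus A|=2t$, the uniformity of $V'$ gives
\[
\|e_AQ_je_A\|\le d^{N-|S_j|}\,d^{-|A|}\,Kd^{-2t}=Kd^{4t-N}d^{-2\sigma_j}.
\]
Since $Kd^{4t-N}\le d^{-2y}$, Lemma~\ref{lem:forge} bounds the expectation by $4L^7d^{-2y}m^{N-4t}\le4L^{-3}$.
\end{proof}

\subsection{Universal recovery without a shared key}

\begin{proof}[Proof of Theorem~\ref{th:small}]
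We will fix a public list of $\kappa=\lceil L\rceil$ keys $(\pi_k,V_k)$. The encoder chooses $k\in[\kappa]$ and $a\in[M]^N$ uniformly and applies the isometry
\[
\psi\longmapsto W_{\pi_k}\Vin(\ket a\otimes V_k\psi).
\]
The decoder tries the keys in order. Put $\mathsf D_k=\widehat D_{V_k}W_{\pi_k}^\dag$, let $\Xi_k=\mathsf D_k^\dag\mathsf D_k$ be its initial projector, and set
\[
R_k=\mathsf D_k(I-\Xi_{k-1})\cdots(I-\Xi_1).
\]
Then $\sum_kR_k^\dag R_k\preceq I$. The recovery map applies the operators $R_k$, discards everything but $\C^K$, and is completed arbitrarily to a channel. By telescoping,
\begin{equation}\label{eq:seq}
\|(R_k-\mathsf D_k)v\|^2\le\kappa\sum_{j<k}\|\mathsf D_jv\|^2\qquad\text{for every }v .
\end{equation}

\medskip\noindent\textbf{Step 1: Choosing the keys.}
Let $\mathcal H$ be the Hilbert space obtained from $\cV_t\otimes\C^K$ by using the seminorm $\|\cdot\|_*$ on $\cV_t$ and dividing by the null vectors. Then $\ln\dim\mathcal H=O(n)$. Define a linear map $Z_k$ on $\mathcal H$ by
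\[
Z_k(F\otimes\psi)=\Big(R_kW_{\pi_k}\tilde F_{\pi_k}V_k\psi-\psi\otimes\vv{F_{\pi_k}}\Big)\oplus\Big(\psi\otimes\vv{F_{\pi_k}-\tilde F_{\pi_k}}\Big).
\]
By Proposition~\ref{prop:linear}(a), this map is well defined and $\|Z_k\|^2\le\beta:=8e^{r/6}\le8L^{1/2}$.

The map $Z_k$ depends only on the first $k$ keys. Fix the first $k-1$ of them, choose the $k$th at random, and apply $Z_k$ to a fixed unit vector. We bound the mean square of the first component in three parts. Replacing $\tilde F_{\pi_k}$ by $F_{\pi_k}$ costs $e^{-r/2}$, by \eqref{eq:first} and Proposition~\ref{prop:linear}(b). Replacing $R_k$ by $\mathsf D_k$ then costs $4\kappa^2L^{-3}$, by \eqref{eq:seq} and Lemma~\ref{lem:key}. What remains is $O(L^{-1/4})$, by the same lemma. The second component has mean square at most $e^{-r/2}$. Hence $\EE Z_k^\dag Z_k\preceq\varepsilon_0I$ for a negligible $\varepsilon_0$, whatever the earlier keys are.

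Put $A_k=Z_k^\dag Z_k/\beta$. The Golden--Thompson inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
\[
\EE\tr\exp\Big(\sum_{j\le k}A_j\Big)\le(1+2\varepsilon_0/\beta)\tr\exp\Big(\sum_{j<k}A_j\Big).
\]
Choose each key so that the trace on the left does not exceed its mean. The resulting list satisfies
\begin{equation}\label{eq:keys}
\Big\|\frac1\kappa\sum_kZ_k^\dag Z_k\Big\|\le2\varepsilon_0+\frac{\beta\ln\dim\mathcal H}\kappa=:\varepsilon_1,
\end{equation}
and $\varepsilon_1$ is negligible. No channel was involved in this choice.

\medskip\noindent\textbf{Step 2: An arbitrary channel.}
Let $F_\alpha\in\cV_t$ be the Kraus operators of a channel, and let $\psi$ be a unit vector. In the branch where the encoder chooses $k$, the noise applies $F_\alpha$, and the decoder stops at $k$, the output together with $\cC$ is $\kappa^{-1/2}R_kW_{\pi_k}F_{\alpha,\pi_k}V_k\psi$. Split $F_{\alpha,\pi_k}$ into $\tilde F_{\alpha,\pi_k}$ and the remainder, and bound the remainder by Proposition~\ref{prop:linear}(c). This gives
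\begin{align*}
\frac1\kappa\sum_{k,\alpha}\big\|R_kW_{\pi_k}F_{\alpha,\pi_k}V_k\psi-\psi\otimes\vv{F_{\alpha,\pi_k}}\big\|^2
&\le\frac2\kappa\sum_{k,\alpha}\|Z_k(F_\alpha\otimes\psi)\|^2+12e^{-r/2}\\
&\le2\varepsilon_1+12e^{-r/2},
\end{align*}
where the last step uses \eqref{eq:keys} and $\sum_\alpha\|F_\alpha\|_*^2=1$. The vector $\kappa^{-1/2}\bigoplus_{k,\alpha}\vv{F_{\alpha,\pi_k}}$ has norm one and does not depend on $\psi$. By Lemma~\ref{lem:fidelity}, the universal decoding error is negligible. The rate is given by \eqref{eq:rate}.
\end{proof}

\section{The capacity}\label{sec:capacity}

Let $\mathcal D_x$ be the depolarizing channel that applies a uniformly random nonidentity Pauli with probability $x$, and let $Q(\mathcal D_x)$ be its quantum capacity. We use two known bounds. First, $Q(\mathcal D_x)=0$ for $x=(q-1)/(2q)$, because this channel is a marginal of the symmetric cloner \cite{Cerf}. Second, for $x<(q-1)/(2q)$,
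\begin{equation}\label{eq:FKG}
Q(\mathcal D_x)\le\ln q-\tfrac12h(2x)-x\ln(q^2-1).
\end{equation}
This is \cite[Eq.~(11)]{FKG}, written in terms of the Pauli error probability.

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:threshold}]
Let $x<p$. Conditioning $\mathcal D_x^{\otimes n}$ on at most $t$ errors gives a channel in $\mathscr N(\cE_t)$ and changes the diamond norm by $o(1)$. Quantum capacity allows arbitrary encoding channels \cite{BKN}, so $C_q(p)\le Q(\mathcal D_x)$. If $\delta<1/q$, the first bound gives $C_q(p)=0$. If $\delta\ge1/q$, letting $x\to p$ in \eqref{eq:FKG} gives
\[
C_q(p)\le\delta\ln q-\tfrac12h(\delta)+p\ln\frac{q^2}{q^2-1}.
\]
The last term is at most $\frac{1-\delta}{2(q^2-1)}\le\frac13\delta(1-\delta)\le\frac16h(\delta)$. This proves the upper bound.

For $\delta\le1/8$, the lower bound follows from Theorems~\ref{th:large} and~\ref{th:small}, since $h(\delta)\ge\delta\ln(1/\delta)$. For $\delta>1/8$ we have $h(p)\le2h(\delta)$, and the lower bound follows from \eqref{eq:hamming}, which subspace codes attain by \cite[Corollary~1.12]{MTW}.

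The first inequality in the corollary was proved above. For the second, let $q$ be large and take $\delta=(2/(cq))^{1/18}$ in Theorem~\ref{th:small}.
\end{proof}

\begin{remark}[The role of the coins]
The argument for small alphabets needs the register $\cC$ to be out of reach of the noise, so it does not yield subspace codes. We do not know whether $C_q^{\rm sub}(p)$ can be positive with $q$ polynomial in $1/\delta$. The best constants in Theorem~\ref{th:main} and the existence of efficient decoders also remain open.
\end{remark}

\appendix
\section{Technicalities and auxiliary results}

The first lemma is the near-orthogonality estimate familiar from port-based teleportation \cite{IH}.

\begin{lemma}\label{lem:port}
Consider $o\le m$ registers $\C^s$ and a reference $\C^s$, where $s\ge4m$. Let $I_v:(\C^s)^{\otimes(o-1)}\to(\C^s)^{\otimes(o+1)}$ be the isometry that inserts a maximally entangled pair between register $v$ and the reference. Let $\cK^0$ be the orthogonal complement of the sum of the ranges of the $I_v$. Define
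\[
J:\cK^0\oplus\bigoplus_v(\C^s)^{\otimes(o-1)}\to(\C^s)^{\otimes(o+1)}
\]
as the inclusion on $\cK^0$ and as $I_v$ on the summand $v$, which we say \emph{marks} $v$. Then $J$ is invertible, and $J^\dag J=I+\Delta$, where $\|\Delta\|\le m/s$ and $\Delta$ vanishes on $\cK^0$.
\end{lemma}
\begin{proof}
The map $J$ is onto by the definition of $\cK^0$. The diagonal blocks of $J^\dag J$ are identities. For $v\neq v'$, the block $I_v^\dag I_{v'}$ is $1/s$ times a permutation of tensor factors.
\end{proof}

\begin{lemma}\label{lem:polar}
Let $\widehat D$ be obtained from $D$ by rounding singular values at least $1/2$ to $1$ and all others to $0$. Then $\widehat D^\dag\widehat D\preceq4D^\dag D$, and for all vectors $\phi$ and $\xi$,
\[
\|\widehat D\phi-\xi\|^2\le4\|D\phi-\xi\|^2+4\|D^\dag\xi-\phi\|^2 .
\]
\end{lemma}
\begin{proof}
The first claim is immediate. Let $f(x)$ be the sign of $x$ for $|x|\ge1/2$, and $0$ otherwise. Then $|f(x)-1|\le2|x-1|$. Apply this inequality to the Hermitian operator $\left(\begin{smallmatrix}0&D^\dag\\D&0\end{smallmatrix}\right)$ and the vector $\phi\oplus\xi$.
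\end{proof}

\begin{lemma}\label{lem:fidelity}
Suppose that a channel $\mathcal M$ on $L(\C^K)$ is the sum of the map $\rho\mapsto\tr_{\rm env}(Y\rho Y^\dag)$ and a completely positive map. If $\|Y-I\otimes\ket\zeta\|\le\varepsilon$ for a unit vector $\zeta$, then $d_{\rm wc}(\mathcal M,I_{L(\C^K)})\le\sqrt\varepsilon$.
\end{lemma}
\begin{proof}
For a pure input $\psi$, possibly entangled with a reference, the fidelity is at least $|\langle\psi\otimes\zeta,Y\psi\rangle|\ge1-\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:alphabet}
A code of local dimension $q_0\le q$ can be embedded in local dimension $q$ without increasing its universal decoding error.
\end{lemma}
\begin{proof}
Let the decoder first apply to each qudit the channel whose Kraus operators are the projection onto $\C^{q_0}$ and the operators $\ket0\bra i$ for $i\ge q_0$. On an embedded qudit that was not touched, each of these acts as the identity or as zero. The composite noise on $(\C^{q_0})^{\otimes n}$ therefore has Kraus operators in $\cV_t$.
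\end{proof}

\begin{lemma}[Matrix Gaussian series {\cite[Theorem~4.1.1]{Tropp}}]\label{lem:gauss}
Let $X_i$ be $d_1\times d_2$ matrices, and let $g_i$ be independent standard complex Gaussians. Then
\[
\EE\Big\|\sum_ig_iX_i\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_iX_iX_i^\dag\Big\|,\Big\|\sum_iX_i^\dag X_i\Big\|\Big\}^{1/2}.
\]
\end{lemma}
We call the two norms on the right the variance parameters. The complex case follows from the real one by separating real and imaginary parts. The last lemma is the standard construction of quantum algebraic-geometry codes; cf.~\cite{ALT}.

\begin{lemma}\label{lem:AG}
Let $d\ge16$ be a power of $4$. For infinitely many multiples $N$ of $2m$, and for every $u\ge1$ with $2u+4N/\sqrt d\le N$, there is a stabilizer code on $(\C^d)^{\otimes N}$ with no nonidentity normalizer element of weight at most $u$, whose dimension $K$ satisfies $d^{N-2u-4N/\sqrt d}\le K\le d^{N-2u}$.
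\end{lemma}
\begin{proof}
There are curves over $\mathbb F_d$ of unbounded genus $\mathsf g$ with $(\sqrt d-1-o(1))\mathsf g$ rational points \cite{TVZ,Stich}. Let $N$ be the largest multiple of $2m$ below the number of points. For large genus, $\mathsf g\le2N/\sqrt d$. A one-point code of degree $s$, with $2\mathsf g-2<s<N$, has dimension $s+1-\mathsf g$, distance at least $N-s$, and dual distance at least $s-2\mathsf g+2$ \cite[Chapter~2]{Stich}. The degrees $u+2\mathsf g-1$ and $N-u-1$ give nested codes $C_2\subseteq C_1$ such that $C_1$ and $C_2^\perp$ have distance greater than $u$. The CSS code of this pair has dimension $d^{N-2u-2\mathsf g}$, and its normalizer corresponds to $C_1\times C_2^\perp$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Agarwal} A.~Agarwal, A.~R. Kalra, S.~Lee, D.~Leung, L.~Schaeffer, P.~Sinha, and G.~Smith. Enhanced quantum capacity thresholds from symmetry. arXiv:2605.09138, 2026.
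\bibitem{Ahlswede} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrsch. Verw. Gebiete}, 44:159--175, 1978.
\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory}, 48:569--579, 2002.
\bibitem{ALT} A.~Ashikhmin, S.~Litsyn, and M.~A. Tsfasman. Asymptotically good quantum codes. \emph{Phys. Rev. A}, 63:032311, 2001.
\bibitem{Barenco} A.~Barenco, A.~Berthiaume, D.~Deutsch, A.~Ekert, R.~Jozsa, and C.~Macchiavello. Stabilization of quantum computations by symmetrization. \emph{SIAM J. Comput.}, 26:1541--1557, 1997.
\bibitem{BKN} H.~Barnum, E.~Knill, and M.~A. Nielsen. On quantum fidelities and channel capacities. \emph{IEEE Trans. Inf. Theory}, 46:1317--1329, 2000.
\bibitem{BGG} T.~Bergamaschi, L.~Golowich, and S.~Gunn. Approaching the quantum Singleton bound with approximate error correction. In \emph{Proc. STOC}, 2024. arXiv:2212.09935.
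\bibitem{BL} S.~Bhalerao and F.~Leditzky. Improving quantum communication rates with permutation-invariant codes. arXiv:2508.09978, 2025.
\bibitem{BDNW} H.~Boche, C.~Deppe, J.~N\"otzel, and A.~Winter. Fully quantum arbitrarily varying channels: Random coding capacity and capacity dichotomy. In \emph{Proc. ISIT}, 2018.
\bibitem{Cerf} N.~J. Cerf. Asymmetric quantum cloning in any dimension. \emph{J. Mod. Opt.}, 47:187--209, 2000.
\bibitem{CGS} C.~Cr\'epeau, D.~Gottesman, and A.~Smith. Approximate quantum error-correcting codes and secret sharing schemes. In \emph{Proc. EUROCRYPT}, 2005. arXiv:quant-ph/0503139.
\bibitem{DSS} D.~P. DiVincenzo, P.~W. Shor, and J.~A. Smolin. Quantum-channel capacity of very noisy channels. \emph{Phys. Rev. A}, 57:830--839, 1998.
\bibitem{EABtheory} D.~Elimelech, V.~V. Albert, and A.~Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995, 2026.
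\bibitem{EAB} D.~Elimelech, V.~V. Albert, and A.~Barg. Universal recovery in approximate quantum error correction. arXiv:2608.28962, 2026.
\bibitem{FKG} M.~Fanizza, F.~Kianvash, and V.~Giovannetti. Quantum flags and new bounds on the quantum capacity of the depolarizing channel. \emph{Phys. Rev. Lett.}, 125:020503, 2020. arXiv:1911.01977.
\bibitem{IH} S.~Ishizaka and T.~Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. \emph{Phys. Rev. Lett.}, 101:240501, 2008.
\bibitem{KL} E.~Knill and R.~Laflamme. Theory of quantum error-correcting codes. \emph{Phys. Rev. A}, 55:900--911, 1997.
\bibitem{LS} D.~Leung and G.~Smith. Communicating over adversarial quantum channels using quantum list codes. \emph{IEEE Trans. Inf. Theory}, 54:883--887, 2008.
\bibitem{MTW} F.~Ma, X.~Tan, and J.~Wright. Haar random codes attain the quantum Hamming bound, approximately. arXiv:2510.07158, 2025.
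\bibitem{OB} Y.~Ouyang and G.~K. Brennen. A theory of quantum error correction for permutation-invariant codes. arXiv:2602.13638, 2026.
\bibitem{Stich} H.~Stichtenoth. \emph{Algebraic Function Fields and Codes}. Springer, 2nd edition, 2009.
\bibitem{Tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\bibitem{TVZ} M.~A. Tsfasman, S.~G. Vl\u adu\c t, and Th. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound. \emph{Math. Nachr.}, 109:21--28, 1982.
\bibitem{Zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{Proc. CRYPTO}, 2019.
\bibitem{ZC} Y.-X. Zhang and J.-L. Chen. Degeneracy cannot violate the quantum Hamming bound, arXiv:2606.15558, 2026; The quantum Hamming bound in arbitrary local dimension, arXiv:2606.22538, 2026.
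\end{thebibliography}

\end{document}
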